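\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}_2(\mathbb{R}^n)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\title{A short proof of the compatibility theorem for linearized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the theorem of Khurana, Kannan, Cloninger and Moosm\"uller on gradient maps that are compatible with the linear optimal transport embedding. The theorem asserts that three Jacobians have common eigenvectors, gives a quotient formula for the eigenvalues, and concludes that the Jacobian of the compatible map is positive definite. We read off all three conclusions from one identity between matrix entries, in place of the original chain of three auxiliary results. The printed statement is false without a nondegeneracy assumption that its proof uses tacitly. We make this assumption explicit, recover the full conclusion under it, and prove versions that do not need it. We also show that the accompanying separation theorem holds for distances but fails for hyperplanes.
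\end{abstract}

\section{Introduction}

We consider a reference measure $\sigma$, a template measure $\mu$ and a transformation $S$ of $\RR^n$, and ask what can be said about $S$ when
\begin{equation}\label{eq:compat}
T_\sigma^{S_\sharp\mu}=S\circ T_\sigma^\mu .
\end{equation}
Here $T_\sigma^\mu$ is the optimal transport map from $\sigma$ to $\mu$ for the quadratic cost.

The question comes from the classification of probability measures. Linear optimal transport (LOT) \cite{wang} represents $\mu$ by the vector $T_\sigma^\mu$ in an $L^2$ space, and \eqref{eq:compat} says that deforming the measure simply deforms this vector. Translations and positive dilations have this property for all $\sigma$ and $\mu$, which underlies the classification results of \cite{aldroubi,mc}. The same condition appears in statistics under the names of admissible deformations \cite{boissard} and compatible measures \cite{pz-review,pz-book}. Its connection with commuting Jacobians was already pointed out by Panaretos and Zemel.

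Khurana, Kannan, Cloninger and Moosm\"uller \cite{kkcm} used \eqref{eq:compat} to study shearings. Their main structural result is \cite[Theorem 22]{kkcm}, announced for $C^1$ maps as \cite[Theorem 3]{kkcm}. It states that if a differentiable gradient $S$ satisfies \eqref{eq:compat}, then its Jacobian is positive definite everywhere, has the same eigenspaces as the Jacobians of the two transport maps, and has quotients of their eigenvalues as its own. The proof differentiates \eqref{eq:compat} and then relies on three results proved for the purpose \cite[Lemma 19, Theorem 20, Lemma 21]{kkcm}. These treat restrictions of diagonalizable maps, commuting diagonalizable matrices, and the matching of spectral decompositions.

That statement cannot be proved word for word: the map $S(y)=y^3$ satisfies \eqref{eq:compat} for $\sigma=\mu=\mathcal N(0,1)$, and $S'(0)=0$. The proof in \cite{kkcm} takes for granted that both transport maps have positive definite Jacobians, that \eqref{eq:compat} can be differentiated at every point, and that $T_\sigma^\mu$ is onto. We obtain the entire conclusion in that setting, and our theorems also apply outside it.

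This paper makes three contributions. The first is the short proof (Theorem \ref{thm:main}). As in \cite{kkcm}, we start from the chain rule. We then fix a basis in advance, in which the chain rule reads $c_{ij}=b_ia_{ij}$. The entries with $i\ne j$ give the common eigenvectors, and those with $i=j$ give the quotient formula and the sign. The comparison of off-diagonal entries is a classical matrix device (see \cite[Section 1.3]{hj}), and the only linear algebra we quote is the spectral theorem. The second contribution concerns positivity at \emph{every} point, which the original argument does not establish (Corollary \ref{cor:global} and Theorem \ref{thm:support}). The third concerns the separation result \cite[Theorem 14]{kkcm}. We prove its distance estimate in two lines and give a counterexample to its claim of linear separability (Section \ref{sec:sep}).

\section{Background from optimal transport}

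We write $\PP$ for the probability measures on $\RR^n$ with finite second moment, $\lambda$ for Lebesgue measure, $S_\sharp\mu$ for the pushforward, $J_S$ for the Jacobian and $I$ for the identity. The norm of $L^2(\RR^n,\sigma)$ is $\|\cdot\|_\sigma$, and $W_2$ is the quadratic Wasserstein distance. Two classical theorems provide the transport maps and their Jacobians.

\begin{theorem}[Brenier {\cite{brenier}, \cite[Theorem 2.12]{villani03}}]\label{thm:brenier}
Let $\sigma,\mu\in\PP$ with $\sigma\ll\lambda$. There is a convex function $u:\RR^n\to(-\infty,\infty]$, finite on an open set of full $\sigma$-measure, such that $(\nabla u)_\sharp\sigma=\mu$. Every such $\nabla u$ agrees $\sigma$-a.e.\ with the unique optimal map $T_\sigma^\mu$. If also $\mu\ll\lambda$, then $T_\mu^\sigma\circ T_\sigma^\mu=I$ holds $\sigma$-a.e.
\end{theorem}

We fix such a $u$ and regard $T_\sigma^\mu=\nabla u$ as defined on the set where $u$ is differentiable. Its Jacobian is taken relative to this set.

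\begin{theorem}[Alexandrov {\cite[Theorem 14.25]{villani09}}]\label{thm:alex}
If $u$ is convex, then at $\lambda$-almost every interior point of $\{u<\infty\}$ the map $\nabla u$ is defined and differentiable, and its Jacobian is symmetric positive semidefinite.
\end{theorem}

\subsection{The embedding and the compatibility condition}

For $\sigma\ll\lambda$, the LOT embedding is the map $F_\sigma(\mu)=T_\sigma^\mu$ from $\PP$ to $L^2(\RR^n,\sigma)$.

\begin{definition}
A map $S\in L^2(\RR^n,\mu)$ is \emph{compatible} with $(\sigma,\mu)$ if \eqref{eq:compat} holds $\sigma$-a.e. We then abbreviate $T=T_\sigma^\mu$ and $U=T_\sigma^{S_\sharp\mu}$, and denote by $G$ the set where both maps are defined and $U=S\circ T$. Thus $\sigma(G)=1$.
\end{definition}

For a differentiable compatible $S$, we call $x$ \emph{regular} if $J_T(x)$ and $J_U(x)$ exist, are symmetric positive semidefinite, and satisfy
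\begin{equation}\label{eq:chain}
J_U(x)=J_S(T(x))\,J_T(x).
\end{equation}
The chain rule \eqref{eq:chain} holds at each Lebesgue density point $x\in G$ of $G$ at which the three Jacobians exist. Indeed, the difference $M$ of the two sides satisfies $Mh=o(\|h\|)$ for $x+h\in G$, so if $M\neq0$, then near $x$ the set $G$ would miss an open cone with vertex $x$. By Theorem \ref{thm:alex} and Lebesgue's density theorem, $\sigma$-almost every point is therefore regular.

\section{Compatibility condition for gradient maps}\label{sec:main}

The following theorem has the same hypotheses as \cite[Theorem 22]{kkcm}.

\begin{theorem}\label{thm:main}
Let $\sigma,\mu\in\PP$ with $\sigma\ll\lambda$, and let $S=\nabla\varphi:\RR^n\to\RR^n$ be differentiable and compatible with $(\sigma,\mu)$. Then $J_S$ is symmetric everywhere, and the following hold at every regular point $x$, hence $\sigma$-a.e.
\begin{enumerate}
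\item (Common eigenvectors) In a suitable orthonormal basis,
\[
J_T(x)=\diag(a_i),\qquad J_S(T(x))=\diag(b_i),\qquad J_U(x)=\diag(c_i),
\]
and $c_i=a_ib_i$ for all $i$.
\item (Quotient formula) If $J_T(x)$ is invertible, then $b_i=c_i/a_i\ge0$ for all $i$.
\item (Positive definiteness) If $J_U(x)$ is invertible, then so is $J_T(x)$, and $J_S(T(x))$ is positive definite.
\end{enumerate}
Moreover, $J_T$ is invertible $\sigma$-a.e.\ if $\mu\ll\lambda$, and $J_U$ is invertible $\sigma$-a.e.\ if $S_\sharp\mu\ll\lambda$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:compat}.
\end{proof}

Under the tacit assumptions of \cite{kkcm} listed in the introduction, every $x$ is regular, $J_U(x)$ is invertible, and every point has the form $T(x)$. Theorem \ref{thm:main} then gives all three conclusions at all points.

For a template with a density, those assumptions are not needed for positive definiteness. Its only obstruction is the obvious one.

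\begin{corollary}\label{cor:global}
In Theorem \ref{thm:main}, suppose that $S$ is $C^1$, as in \cite[Theorem 3]{kkcm}, and that $\mu\ll\lambda$. Then $J_S$ is positive semidefinite on $\supp\mu$. It is positive definite on all of $\RR^n$ if and only if it is nowhere singular. In that case $S=T_\mu^{S_\sharp\mu}$.
\end{corollary}
\begin{proof}
The smallest eigenvalue of $J_S$ is a continuous function. By Theorem \ref{thm:main} it is nonnegative $\mu$-a.e., hence on $\supp\mu$. If it never vanishes, it is therefore positive on the connected set $\RR^n$. Then $\varphi$ is convex, and Theorem \ref{thm:brenier} identifies $S$.
\end{proof}

\begin{remark}
The equivalence in Corollary \ref{cor:global} remains true when $S$ is merely differentiable, if one quotes two deeper results that we use nowhere else. A differentiable map of $\RR^n$ with nowhere singular Jacobian is locally injective \cite{saintraymond}. A $C^1$ function on $\RR^n$ with locally injective gradient is strictly convex as soon as it has a locally supporting hyperplane at one point \cite{ball}. If $J_S$ is nowhere singular, Theorem \ref{thm:main} provides a point where it is positive definite, and $\varphi$ has such a hyperplane there.
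\end{remark}

\noindent{\bf Templates without a Density:} If $\mu$ consists of a dense set of atoms, then $J_T=0$ $\sigma$-a.e., and the chain rule carries no information about $S$. The sign of $J_S$ can still be determined. The next result is a complement to Theorem \ref{thm:main} and is not used in its proof.

\begin{theorem}\label{thm:support}
Under the hypotheses of Theorem \ref{thm:main}, $J_S$ is positive semidefinite at every interior point of $\supp\mu$. In particular, $\varphi$ is convex whenever $\supp\mu=\RR^n$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:compat}.
\end{proof}

\noindent{\bf The Printed Statement Needs Correction:} The following examples account for the differences between our statements and \cite[Theorem 22]{kkcm}.

\begin{example}
In the first three cases $\sigma=\mu$, and $S$ agrees on $\supp\mu$ with the gradient of a convex function. Thus $T=I$ and $U=S$ hold $\sigma$-a.e., and $S$ is compatible.
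\begin{enumerate}
\item Let $\mu=\mathcal N(0,I_2)$ and $S(y)=(2y_1,3y_2)$. The only eigenspace of $J_T$ is $\RR^2$, whereas those of $J_S$ are the axes. Sharing eigenspaces must therefore mean having a common eigenbasis. The example also shows that the quotient is $c_i/a_i$, and not the printed $a_i/c_i$. On both points, the proof in \cite{kkcm} derives the version stated here.
\item Let $\mu=\mathcal N(0,1)$ and $S(y)=y^3$. Both $\mu$ and $S_\sharp\mu$ have densities and full support, yet $J_S(0)=0$. So definiteness can fail on a null set.
\item Let $\mu$ be uniform on $[0,1]$ and $S(y)=\sin y$. Then $J_S(\pi)=-1$. So semidefiniteness can fail off the support.
\item Let $\mu=\delta_0$ and $S(y)=-y$, with any reference $\sigma\ll\lambda$. Then $T=U=0$, so $S$ is compatible, while $J_S=-I$. Hence we can omit neither the invertibility conditions in Theorem \ref{thm:main}, nor $\mu\ll\lambda$ in Corollary \ref{cor:global}, nor the word ``interior'' in Theorem \ref{thm:support}.
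\end{enumerate}
\end{example}

\section{Binary classification with a given separation level}\label{sec:sep}

We now turn to \cite[Theorem 14]{kkcm}. Let $\mu_1,\mu_2\in\PP$, $L\ge0$ and $\delta,\epsilon>0$ satisfy
\begin{equation}\label{eq:budget}
2(L+\epsilon)+\delta\le W_2(\mu_1,\mu_2).
\end{equation}
Let $\HH$ be a family of maps with $\|h-I\|_{\mu_i}\le L$ for $h\in\HH$ and $i=1,2$. The tube $\HH_\epsilon$ consists of the maps $g$ for which some $h\in\HH$ has $\|g-h\|_{\mu_i}<\epsilon$ for $i=1,2$. We put $\HH\star\mu=\{h_\sharp\mu:h\in\HH\}$.

In \cite{kkcm} the templates have bounded support and $\HH$ is a convex set of gradients of convex functions. The claim is that the two sets $F_\sigma(\HH_\epsilon\star\mu_i)$ are linearly separable with separation $\delta$, for every reference. The following statements need none of these additional hypotheses.

\begin{theorem}\label{thm:sep}
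Assume \eqref{eq:budget}, and let $\sigma\in\PP$ with $\sigma\ll\lambda$.
\begin{enumerate}
\item (Distance) The sets $F_\sigma(\HH_\epsilon\star\mu_1)$ and $F_\sigma(\HH_\epsilon\star\mu_2)$ are at distance at least $\delta$.
\item (Hyperplane) If each $h\in\HH$ is compatible with $(\sigma,\mu_1)$ and $(\sigma,\mu_2)$, then the unit vector $e$ in the direction of $T_\sigma^{\mu_1}-T_\sigma^{\mu_2}$ satisfies $\langle e,f_1-f_2\rangle_\sigma\ge\delta$ for all $f_i\in F_\sigma(\HH\star\mu_i)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:sep}.
\end{proof}

The passage from distance to a hyperplane in \cite{kkcm} invokes the Hahn--Banach theorem, but the embedded classes need not be convex. The conclusion itself fails, even for $\HH=\{I\}$.

\begin{example}[No separating hyperplane]
Let $s=1/100$, let $(X_1,X_2)$ be uniform on $[-1,1]^2$, and let $\sigma$ be the law of $(X_1,s^2X_2)$. For $\theta\in\{-1,0,1\}$ put
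\[
A_\theta=\begin{pmatrix}2s&\theta\\ \theta&1/s\end{pmatrix},\qquad
\nu_\theta=(A_\theta)_\sharp\sigma=\operatorname{law}\big(2sX_1+\theta s^2X_2,\ \theta X_1+sX_2\big).
\]
Each $A_\theta$ is positive definite, so $F_\sigma(\nu_\theta)$ is the linear map $A_\theta$. Take $\mu_1=\nu_1$ and $\mu_2=\nu_0$, which have densities and bounded supports. Comparing the $L^2$ norms of their second coordinates gives $W_2(\mu_1,\mu_2)\ge(1-s)/\sqrt3>1/2$. Hence all hypotheses of \cite[Theorem 14]{kkcm} hold with $\HH=\{I\}$, $L=0$ and $\epsilon=\delta=1/10$.

Let $g(y)=(-y_1,y_2)$. Since $|y_1|\le3s$ on both supports, $\|g-I\|_{\mu_i}\le6s<\epsilon$, so $g\in\HH_\epsilon$. Replacing $X_1$ by $-X_1$ shows that $g_\sharp\mu_1=\nu_{-1}$. Consequently
\[
F_\sigma(\mu_2)=\tfrac12F_\sigma(\mu_1)+\tfrac12F_\sigma(g_\sharp\mu_1).
\]
A point of the second class is the midpoint of two points of the first, so no hyperplane separates the classes strictly.
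\end{example}

\begin{thebibliography}{99}

\bibitem{aldroubi} A.~Aldroubi, S.~Li, and G.~K. Rohde. Partitioning signal classes using transport transforms for data analysis and machine learning. \emph{Sampl. Theory Signal Process. Data Anal.}, 19, 2021.

\bibitem{ball} J.~M. Ball. Strict convexity, strong ellipticity, and regularity in the calculus of variations. \emph{Math. Proc. Cambridge Philos. Soc.}, 87:501--513, 1980.

\bibitem{boissard} E.~Boissard, T.~Le~Gouic, and J.-M. Loubes. Distribution's template estimate with Wasserstein metrics. \emph{Bernoulli}, 21:740--759, 2015.

\bibitem{brenier} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem{hj} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, 2nd edition, 2013.

\bibitem{kkcm} V.~Khurana, H.~Kannan, A.~Cloninger, and C.~Moosm\"uller. Supervised learning of sheared distributions using linearized optimal transport. arXiv:2201.10590, January 2022. All statements and numbers cited refer to this version.

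\bibitem{mccann} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128:153--179, 1997.

\bibitem{mc} C.~Moosm\"uller and A.~Cloninger. Linear optimal transport embedding: provable Wasserstein classification for certain rigid transformations and perturbations. \emph{Inf. Inference}, 12:363--389, 2023.

\bibitem{pz-review} V.~M. Panaretos and Y.~Zemel. Statistical aspects of Wasserstein distances. \emph{Annu. Rev. Stat. Appl.}, 6:405--431, 2019.

\bibitem{pz-book} V.~M. Panaretos and Y.~Zemel. \emph{An Invitation to Statistics in Wasserstein Space}. Springer, 2020.

\bibitem{rockafellar} R.~T. Rockafellar. Local boundedness of nonlinear, monotone operators. \emph{Michigan Math. J.}, 16:397--407, 1969.

\bibitem{saintraymond} J.~Saint~Raymond. Local inversion for differentiable functions and the Darboux property. \emph{Mathematika}, 49:141--158, 2002.

\bibitem{villani03} C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

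\bibitem{villani09} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{wang} W.~Wang, D.~Slep\v{c}ev, S.~Basu, J.~A. Ozolek, and G.~K. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. \emph{Int. J. Comput. Vis.}, 101:254--269, 2013.

\end{thebibliography}

\appendix

\section{Proofs of Compatibility Results}\label{app:compat}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The matrix $J_S$ is the Hessian of a twice differentiable function, so it is symmetric. At a regular point $x$, write \eqref{eq:chain} as $C=BA$. In each eigenspace of $B$, choose orthonormal principal axes for the quadratic form $v\mapsto\langle Av,v\rangle$. Together these form an orthonormal basis of $\RR^n$ in which $B=\diag(b_i)$, so the entries of $A$ and $C$ satisfy
\begin{equation}\label{eq:key}
c_{ij}=b_i\,a_{ij}.
\end{equation}

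Let $i\ne j$. If $b_i=b_j$, then $a_{ij}=0$ by the choice of axes. If $b_i\ne b_j$, then $a_{ij}=0$ because $b_ia_{ij}=c_{ij}=c_{ji}=b_ja_{ij}$. Thus $A$ and $C$ are diagonal.

For $i=j$, \eqref{eq:key} reads $c_i=b_ia_i$, where $a_i,c_i\ge0$. If $a_i>0$, then $b_i=c_i/a_i\ge0$. If $c_i>0$, then $a_i>0$ and $b_i>0$. This proves statements 1--3.

The last assertion is a standard fact about optimal maps (compare \cite{mccann}). If $\mu\ll\lambda$, then $T_\mu^\sigma$ is differentiable $\mu$-a.e., that is, at $T(x)$ for $\sigma$-a.e.\ $x$. The chain rule at density points, applied to $I=T_\mu^\sigma\circ T$, gives a left inverse of $J_T(x)$. The same reasoning applies to $S_\sharp\mu$ and $U$.
\end{proof}

For Theorem \ref{thm:support} we do not differentiate $T$. The role of an eigenvector of $J_S$ is played by a chord that $S$ maps to a parallel chord, and we find this chord by minimization.

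\begin{proof}[Proof of Theorem \ref{thm:support}]
Let $\Omega$ be the interior of $\supp\mu$, and write $T=\nabla u$. Since $T_\sharp\sigma=\mu$, the set $T(G)\cap\Omega$ is dense in $\Omega$. On $G$, both $f=T$ and $f=S\circ T$ are gradients of convex functions, so they are monotone: $\langle f(p)-f(q),p-q\rangle\ge0$.

Fix $x\in G$ with $y=T(x)\in\Omega$, a closed ball $K\subset\Omega$ centered at $y$, and $\eta>0$. Let $z$ minimize
\[
\zeta\longmapsto\varphi(\zeta)-\langle S(y),\zeta\rangle+\tfrac\eta2\|\zeta-y\|^2
\]
over $K$. The gradient at $z$ is zero or an inward normal to $K$, so
\begin{equation}\label{eq:chord}
S(z)-S(y)=-t\,(z-y)\qquad\text{for some } t\ge\eta .
\end{equation}
We show that $z=y$.

Choose $x_k\in G$ with $T(x_k)\to z$. This sequence is bounded, by the usual argument for monotone maps (compare \cite{rockafellar}). Otherwise, along a subsequence, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to v$. Monotonicity of $T$ then gives $\langle z-T(p),v\rangle\ge0$ for all $p\in G$, although $T(G)$ is dense near $z$. We may thus assume that $x_k\to x'$.

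Monotonicity of $S\circ T$ gives $\langle S(z)-S(y),x'-x\rangle\ge0$, so $\langle z-y,x'-x\rangle\le0$ by \eqref{eq:chord}. For every $\xi\in\RR^n$, the tangent inequalities of $u$ at $x_k$ and at $x$ yield
\[
u(\xi)\ge u(x)+\langle y,x_k-x\rangle+\langle T(x_k),\xi-x_k\rangle .
\]
In the limit,
\[
u(\xi)\ge u(x)+\langle z,\xi-x\rangle-\langle z-y,x'-x\rangle\ge u(x)+\langle z,\xi-x\rangle .
\]
So $z$ is a subgradient of $u$ at $x$. As $u$ is differentiable there, $z=\nabla u(x)=y$.

The minimum is therefore attained at $y$. Letting $\eta\to0$, we get
\[
\varphi(\zeta)\ge\varphi(y)+\langle S(y),\zeta-y\rangle
\qquad\text{whenever }\|\zeta-y\|<\dist(y,\RR^n\setminus\Omega).
\]
By density and continuity this holds for every $y\in\Omega$. A second-order expansion at $y$ shows that $J_S(y)$ is positive semidefinite. If $\Omega=\RR^n$, the inequality holds for all $y$ and $\zeta$, so $\varphi$ is convex.
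\end{proof}

\section{Proofs of Separation Results}\label{app:sep}

The first part below condenses the triangle inequality argument of \cite{kkcm}. The second uses the identity behind the LOT isometry of \cite{mc}.

\begin{proof}[Proof of Theorem \ref{thm:sep}]
For any probability measure $\rho$, the coupling $(f,g)_\sharp\rho$ shows that $W_2(f_\sharp\rho,g_\sharp\rho)\le\|f-g\|_\rho$. Hence, for $g_1,g_2\in\HH_\epsilon$ and $\rho_i=(g_i)_\sharp\mu_i$,
\[
\|T_\sigma^{\rho_1}-T_\sigma^{\rho_2}\|_\sigma\ge W_2(\rho_1,\rho_2)
\ge W_2(\mu_1,\mu_2)-\|g_1-I\|_{\mu_1}-\|g_2-I\|_{\mu_2}\ge\delta .
\]

For the second statement, put $T_i=T_\sigma^{\mu_i}$ and $f_i=F_\sigma((h_i)_\sharp\mu_i)$ with $h_i\in\HH$. Compatibility gives $\|f_i-T_i\|_\sigma=\|h_i\circ T_i-T_i\|_\sigma=\|h_i-I\|_{\mu_i}\le L$. By the Cauchy--Schwarz inequality,
\[
\langle e,f_1-f_2\rangle_\sigma\ge\|T_1-T_2\|_\sigma-2L\ge W_2(\mu_1,\mu_2)-2L\ge\delta. \qedhere
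\]
\end{proof}

\end{document}
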